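# Sharp posterior contraction rates from prior mass alone in monotone function estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** In monotone regression with normal errors, every prior that has the truth in its Kullback–Leibler support is known to give a Hellinger consistent posterior. The paper determines how fast such a posterior must contract. Suppose only that a Kullback–Leibler ball of radius $\varepsilon$ has prior mass at least $\exp(-n\varepsilon^2)$, where $C\le n\varepsilon^2\le cn$. For a fixed design with distinct points, an explicit formula gives the worst contraction radius over all such priors, in the empirical $L_2$-metric and up to constant factors. It holds at every monotone function whose range is at most $\sqrt n$ error standard deviations, and the variance may be unknown. For a fixed bounded function the radius is at most of order $\varepsilon+(\varepsilon^2/n)^{1/5}$, which can be polynomially smaller than the $n^{-1/3}$ allowed by entropy arguments. Under a random design the same upper bound holds in the Hellinger metric, and uniform bounds hold away from the end points. A counterexample shows that sup-metric consistency on the closed interval can fail.

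*Keywords*: Isotonic regression; Kullback–Leibler support; Least favourable priors; Multiscale tests; Posterior contraction

## 1. Introduction

Monotonicity is often the only property of a regression function that can be asserted with confidence, as with dose–response, growth and demand curves. Priors that enforce it are usually chosen for computational convenience, and their behaviour far from the true function may be hard to describe. It is therefore useful to know what follows from the mass that a prior places near the truth, with no other condition.

Shively *et al.* (2009) gave a qualitative answer. Using a likelihood argument of Walker and Hjort (2001), they showed that Kullback–Leibler support implies Hellinger consistency for any prior on continuous monotone functions. They also stated consistency in the sup-metric on $[0,1]$. They obtained no rates.

Later work has mostly given rates for particular constructions. Examples are Han (2021), Chakraborty and Ghosal (2021) and Kim and Mak (2026) for regression, and Salomond (2014) and Jongbloed *et al.* (2021) for densities. For an arbitrary prior on uniformly bounded monotone functions, with known variance and prior mass rate $\varepsilon$, the entropy method (Ghosal *et al.*, 2000; Ghosal and van der Vaart, 2007) gives $\max(\varepsilon,n^{-1/3})$. Mariucci *et al.* (2020) obtained a theorem of this type for log-concave densities. In such results the second term is a rate of estimation.

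The argument of Schwartz (1965) needs only a test of the true value, and testing can be easier than estimation (Ingster and Suslina, 2003; see Diakonikolas *et al.* (2015) for shape-restricted distributions). The closest result for regression is due to Wei *et al.* (2019). They found the radius for testing the zero function against monotone alternatives at a fixed error level. For other null functions they gave an upper bound in terms of the number of constant pieces. The problem here requires matching bounds at a general monotone function, with exponentially small errors. Shang (2026) has obtained matching bounds at a general signal for a different quantity, the error of isotonic least squares.

Theorem 1 identifies the worst contraction radius that the prior mass condition permits, function by function and with no logarithmic gap. It is stated for a fixed design, and its least favourable prior depends on $n$ and on the design. For a random design, theorem 2 adds rates to the Hellinger result of Shively *et al.* (2009) and gives uniform bounds in the interior. Theorem 3 shows that, at a linear function, these rates cannot be improved even for priors that do not depend on $n$. It also shows that the end points must be removed from their sup-metric statement.

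Section 2 defines the rate and states the main theorem, whose two halves are proved in Sections 3 and 4. Section 5 treats random designs. Section 6 evaluates the rate for linear, singular and step functions.

## 2. The worst-case contraction rate

### 2.1. The model

Let $0\le x_1\le\dots\le x_n\le1$ be fixed, and let

$$y_i=\theta(x_i)+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal $z_i$. Here $\theta$ belongs to the set $\Theta$ of continuous non-decreasing functions on $[0,1]$. The prior $\Pi$ is any distribution for $\xi=(\theta,\sigma)$ on $\Theta\times(0,\infty)$, and $\Pi_n$ is the posterior. The true value is $\xi_0=(\theta_0,\sigma_0)$, and we choose units so that $\sigma_0=1$. Write

$$\Delta_i=\theta(x_i)-\theta_0(x_i),\qquad Z_i=y_i-\theta_0(x_i),\qquad V=\theta_0(x_n)-\theta_0(x_1).$$

With $\|\cdot\|$ the Euclidean norm, the loss $r_n$ is defined by

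$$r_n(\xi)^2=n^{-1}\|\Delta\|^2+(\sigma-1)^2 .$$

Let $\Lambda(\xi)=\mathrm dP_\xi/\mathrm dP_0$ be the likelihood ratio, and let $\Lambda_Q=\int\Lambda\,\mathrm dQ$ for a distribution $Q$. The corresponding Kullback–Leibler divergences are $D(\xi)=-E_0\log\Lambda(\xi)$ and $D(Q)=-E_0\log\Lambda_Q$. The only assumption on the prior is

$$\Pi\{\xi:D(\xi)\le t\}\ge e^{-t},\qquad t=n\varepsilon^2. \tag{2}$$

Two elementary inequalities will be used repeatedly. Since $E_0(\log\Lambda_Q)_+\le1$, Markov's inequality gives

$$P_0(\Lambda_Q<e^{-s})\le\{D(Q)+1\}/s,\qquad s>0. \tag{3}$$

Since $D(Q)\le E_0(\Lambda_Q^{-1}-1)=E_0\{(\Lambda_Q-1)^2/\Lambda_Q\}$,

$$D(Q)\le2E_0(\Lambda_Q-1)^2\qquad\text{if }\Lambda_Q\ge\tfrac12. \tag{4}$$

In Sections 2–4, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2. Definition of the rate

For a *level* $\ell\ge0$ put $h=2^\ell$, and define the *blocks* $I_{\ell a}=\{(a-1)h+1,\dots,ah\}$, $a\in\mathbb Z$. Vectors $g\in\mathbb R^n$ are extended by zero, and

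$$w_{\ell a}(g)=h^{-1/2}\Big(\sum_{i\in I_{\ell,a+1}}g_i-\sum_{i\in I_{\ell a}}g_i\Big).$$

This vanishes unless $0\le a\le\lceil n/h\rceil$. If both blocks lie in $\{1,\dots,n\}$, let $m_{\ell a}\ge0$ be the value of $w_{\ell a}$ at the vector $(\theta_0(x_i))$. Otherwise let $m_{\ell a}=\infty$.

A *pair* is an index $p=(\ell,a,b)$ such that

$$0\le a<b\le\lceil n/h\rceil,\qquad b-a\le6,\qquad b-a\ge3\ \text{ if }\ell\ge1 .$$

There are at most $Cn$ pairs, and each $(\ell,a)$ occurs in at most 12 of them. For $0<\kappa\le1$ define

$$F(\kappa)=\sum_p\min\{\kappa,\ m_{\ell a}m_{\ell b}+\kappa(m_{\ell a}^2+m_{\ell b}^2)\}, \tag{5}$$

where a term with an infinite coefficient equals $\kappa$. Finally, set

$$R(t)=\min_{0<\kappa\le1}\{F(\kappa)+t/\kappa\},\qquad \rho_n(\varepsilon)^2=R(n\varepsilon^2)/n. \tag{6}$$

Note that $R(t)\ge t$, and that $R(Mt)\le MR(t)$ for $M\ge1$.

The product in equation (5) measures the room for perturbations of $\theta_0$ that have mean zero. The squares measure the room for perturbations in one direction only, which are easier to detect and are discounted by $\kappa$.

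### 2.3. The main theorem

**Theorem 1.** For each $0<\gamma<1$ there are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that the following hold whenever $V\le\sqrt n$ and $C_\gamma\le n\varepsilon^2\le c_\gamma n$.

(a) Every prior that satisfies condition (2) has

$$E_0\,\Pi_n\{r_n(\xi)>C_\gamma\rho_n(\varepsilon)\}\le\gamma .$$

(b) If the design points are distinct, some prior that satisfies condition (2) has

$$E_0\,\Pi_n\{r_n(\xi)\le c_\gamma\rho_n(\varepsilon)\}\le\gamma .$$

The rate has a simple bound that involves $\theta_0$ only through $V$.

**Lemma 1.** $\rho_n(\varepsilon)\le C[\varepsilon+\{(1+V)\varepsilon^2/n\}^{1/5}]$.

*Proof.* We have $F(\kappa)\le C\sum\min(\kappa,m_{\ell a}^2)$, summed over the coefficients that occur in pairs. At each level at most three are infinite. There are at most $n/h$ others, and by telescoping their sum is at most $h^{1/2}V$. Hence, with $B=\{n(1+V)^2\}^{1/3}$,

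$$F(\kappa)\le C\sum_{\ell:\,h\le n}\big[\kappa+\min\{\kappa n/h,\ (\kappa h)^{1/2}V\}\big]\le C\kappa^{2/3}B .$$

Taking $\kappa=\min\{1,(t/B)^{3/5}\}$ gives $R(t)\le C(t+t^{2/5}B^{3/5})$. ∎

For example, if $V$ is bounded and the prior has mass of parametric order, $\varepsilon^2\asymp\log(n)/n$, then the posterior contracts at rate $n^{-2/5}(\log n)^{1/5}$, wherever the rest of the prior mass lies.

## 3. Upper bound using a linear–quadratic test

### 3.1. A representation of the sum of squares

We write $\|\Delta\|^2$ using only products of *different* coefficients, each with a negative sign. The construction is a discrete form of Whitney's decomposition away from the diagonal (Stein, 1970).

**Lemma 2.** There are numbers $0\le c_p\le4$, equal to 1 when $b-a=1$, such that for all $g\in\mathbb R^n$

$$\|g\|^2=-\sum_pc_p\,w_{\ell a}(g)\,w_{\ell b}(g). \tag{7}$$

Moreover,

$$\sum_{\ell,a}w_{\ell a}(g)^2\le50\|g\|^2. \tag{8}$$

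*Proof.* Inequality (8) is proved in Appendix A. Put $\delta_u=g_{u+1}-g_u$. These increments sum to zero, so $g_i^2=-\sum_{u<i\le v}\delta_u\delta_v$. Summing over $i$,

$$\|g\|^2=-\sum_{u,v}\Gamma_0(u,v)\delta_u\delta_v,\qquad\Gamma_0(u,v)=(v-u)_+ .$$

With $T_{\ell a}(u)=(1-|u/h-a|)_+$ we have $w_{\ell a}(g)=h^{1/2}\sum_uT_{\ell a}(u)\delta_u$. For $\ell\ge1$ define

$$\Gamma_\ell(u,v)=h\sum_{b-a\ge3}(b-a)\,T_{\ell a}(u)T_{\ell b}(v).$$

The kernel $\Gamma_0$ has the same form, with the sum taken over $b-a\ge1$.

Let $a^*=a$ for even $a$, and let $a^*=a\pm1$ with equal probabilities for odd $a$. Define $b^*$ in the same way, independently. Since $T_{\ell+1,a}=T_{\ell,2a}+(T_{\ell,2a-1}+T_{\ell,2a+1})/2$,

$$\Gamma_{\ell+1}(u,v)=h\sum_{a,b}E\big[(b^*-a^*)1\{b^*-a^*\ge6\}\big]\,T_{\ell a}(u)T_{\ell b}(v).$$

The expectation is 0 for $b-a\le3$ and is $b-a$ for $b-a\ge7$. Evaluating the remaining cases gives the following coefficients of $hT_{\ell a}(u)T_{\ell b}(v)$ in $\Gamma_\ell-\Gamma_{\ell+1}$. All others are zero.

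| $b-a$ | 1 ($\ell=0$ only) | 2 ($\ell=0$ only) | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a$ even | 1 | 2 | 3 | 4 | 2 | 0 |
| $a$ odd | 1 | 2 | 3 | 5/2 | 2 | 1 |

When $h>n$, only $w_{\ell0}$ and $w_{\ell1}$ can be non-zero, so $\sum\Gamma_\ell(u,v)\delta_u\delta_v=0$. Summing the differences over $\ell$ yields equation (7). ∎

### 3.2. The test

**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. If $V\le\sqrt n$ and $1\le\tau\le c_0n$, there is an event $\mathcal E\subset\{\|Z\|^2\le2n\}$ such that $P_0(\mathcal E^c)\le8e^{-\tau}$ and

$$P_\xi(\mathcal E)\le8e^{-\tau}\qquad\text{whenever }\sigma>2\text{ or }n\,r_n(\xi)^2>CR(\tau).$$

*Proof.* Let $\kappa$ attain $R=R(\tau)$, and write $F=F(\kappa)$. As there are at most $Cn$ pairs, the trial value $(\tau/n)^{1/2}$ in equation (6) gives the first of the bounds

$$R\le C(n\tau)^{1/2},\qquad\kappa\ge\tau/R\ge cn^{-1/2},\qquad(\tau F/\kappa)^{1/2}\le R. \tag{9}$$

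The other two follow from $R=F+\tau/\kappa$.

Call a pair *active* if its term in equation (5) equals $\kappa$. There are at most $F/\kappa$ active pairs. Define a symmetric matrix $A$ and a vector $v$ by

$$g'Ag=-\sum_{p\text{ active}}c_pw_{\ell a}(g)w_{\ell b}(g),\qquad v'g=\sum_{p\text{ inactive}}c_p\{m_{\ell a}w_{\ell b}(g)+m_{\ell b}w_{\ell a}(g)\},$$

and let $T(g)=g'Ag+v'g$. An inactive pair has finite coefficients, so monotonicity of $\theta$ gives

$$\{m_{\ell a}+w_{\ell a}(\Delta)\}\{m_{\ell b}+w_{\ell b}(\Delta)\}\ge0 .$$

Substitution in equation (7) shows that, for every $\theta\in\Theta$,

$$\|\Delta\|^2\le T(\Delta)+4F. \tag{10}$$

By inequality (8), $\|A\|_{\rm op}\le C$. The rank of $A$ is at most $2F/\kappa$, so its Frobenius norm satisfies $\|A\|_{\rm F}^2\le CF/\kappa$. Inequality (8) and the Cauchy–Schwarz inequality also give

$$\|v\|^2\le C\sum_{p\text{ inactive}}(m_{\ell a}^2+m_{\ell b}^2)\le CF/\kappa .$$

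The functionals $w_{\ell a}$ and $w_{\ell b}$ have disjoint supports when $b-a\ge2$. It follows that $\operatorname{tr}(A)$ is the number of active pairs of the form $(0,a,a+1)$. Each of these has a coefficient of at least $(\kappa/3)^{1/2}$, and the finite coefficients at level 0 sum to $V$. Thus $\operatorname{tr}(A)\le2+2V(3/\kappa)^{1/2}\le Cn^{3/4}$. Since $n\ge1/c_0$, a small $c_0$ ensures that

$$0\le\operatorname{tr}(A)\le\min(n/2,\ F/\kappa). \tag{11}$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the normal tail bound state that, for a symmetric matrix $M$, a vector $k$ and a standard normal vector $z$,

$$|z'Mz-\operatorname{tr}(M)+k'z|\le C\{\tau^{1/2}(\|M\|_{\rm F}+\|k\|)+\tau\|M\|_{\rm op}\}$$

with probability at least $1-4e^{-\tau}$. Under $P_\xi$ we have $Z=\Delta+\sigma z$. So, if $\sigma\le2$, then with probability at least $1-8e^{-\tau}$

$$\begin{aligned}|T(Z)-T(\Delta)-\sigma^2\operatorname{tr}(A)|&\le C(R+\tau^{1/2}\|\Delta\|),\\ \big|\|Z\|^2-\|\Delta\|^2-n\sigma^2\big|&\le C\{(n\tau)^{1/2}+\tau^{1/2}\|\Delta\|\}.\end{aligned} \tag{12}$$

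Let $\mathcal E$ be the event that these inequalities hold with $\Delta=0$ and $\sigma=1$. For small $c_0$ it implies $\|Z\|^2\le2n$. If $\sigma>2$, then, because a non-central $\chi^2$-variable is stochastically larger than a central one,

$$P_\xi(\mathcal E)\le P(\chi_n^2\le n/2)\le e^{-n/16}\le e^{-\tau}.$$

Now let $\sigma\le2$. It suffices to show that $\mathcal E$ and inequalities (12) can hold together only if $nr_n^2\le CR$. Together they give

$$\big|n(\sigma^2-1)+\|\Delta\|^2\big|\le C\{(n\tau)^{1/2}+\tau^{1/2}\|\Delta\|\}. \tag{13}$$

By bounds (9) and (11), $\operatorname{tr}(A)(\tau/n)^{1/2}\le\{\tau\operatorname{tr}(A)\}^{1/2}\le R$. Hence inequalities (10)–(13) yield

$$\|\Delta\|^2\le(1-\sigma^2)\operatorname{tr}(A)+C(R+\tau^{1/2}\|\Delta\|)\le\tfrac12\|\Delta\|^2+C(R+\tau^{1/2}\|\Delta\|).$$

Therefore $\|\Delta\|^2\le CR$. Bounds (9) and (13) then give $|\sigma^2-1|\le C(\tau/n)^{1/2}$, so $n(\sigma-1)^2\le CR$. ∎

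### 3.3. Proof of theorem 1, part (a)

The remaining step is the standard argument of Schwartz (1965) and Ghosal *et al.* (2000). Let $Q$ be $\Pi$ conditioned on $\{D(\xi)\le t\}$. Then $\Lambda_\Pi\ge e^{-t}\Lambda_Q$, and $D(Q)\le t$ by Jensen's inequality. For $t\ge1$ and $\tau\ge8t$, inequality (3) gives

$$P_0(\Lambda_\Pi<e^{-\tau/4})\le16t/\tau. \tag{14}$$

Since $E_0\{1_{\mathcal E}\Lambda(\xi)\}=P_\xi(\mathcal E)$, proposition 1 implies

$$E_0\,\Pi_n\{nr_n^2>CR(\tau)\}\le8e^{-\tau}+16t/\tau+8e^{-3\tau/4}.$$

Take $\tau=Mt$, with $M$ large in terms of $\gamma$, and use $R(Mt)\le MR(t)$. ∎

## 4. Lower bound using least favourable priors

As in the counterexample of Barron *et al.* (1999), most of the prior mass will go to a mixture that resembles the truth although its components do not. The main task is to construct that mixture at an arbitrary $\theta_0$.

We fix $\sigma=1$. When the design points are distinct, every non-decreasing vector extends to an element of $\Theta$ by linear interpolation, so it is enough to specify the distribution of $\Delta$.

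**Proposition 2.** Suppose that $n\ge2$ and that the design points are distinct. For each $0<\kappa\le1$ there is a distribution $Q$ on $\Theta$ with

$$D(Q)\le C\kappa F(\kappa),\qquad Q\{\|\Delta\|^2\le cF(\kappa)\}\le Ce^{-cF(\kappa)}.$$

The proof occupies Sections 4.1–4.3. Write $F=F(\kappa)$, and note that $F\ge\kappa$ because of the pair $(0,0,1)$.

We regard the increments $\mu_u=\theta_0(x_{u+1})-\theta_0(x_u)$ as masses at the *sites* $u=1,\dots,n-1$, and we set $\mu_0=\mu_n=\infty$. Moving mass between sites, with net change $\delta_u$ at $u$, produces the perturbation $\Delta_i=\sum_{u<i}\delta_u$. Monotonicity is preserved provided that no mass becomes negative.

### 4.1. A partition adapted to the true function

Consider the blocks of levels $0,\dots,L=\lceil\log_2n\rceil$ that meet $\{1,\dots,n\}$. They form a tree under inclusion. For such a block $I$, let $I^*$ be the set of integers within distance $20|I|$ of $I$. Let $\omega(I)$ be the range of $\theta_0(x_i)$ over $i\in I^*$ if $I^*\subset\{1,\dots,n\}$, and let $\omega(I)=\infty$ otherwise.

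Call $I$ *heavy* if $|I|\,\omega(I)^2>1$, and *light* otherwise. The root is heavy, and so is the parent of any heavy block. The *cells* are the maximal light blocks and the heavy singletons. They partition $\{1,\dots,n\}$. Let $K$ be their number.

There are at most $3K$ heavy blocks. Indeed, at most $K$ are singletons, and at most $K-1$ have two children. The latter include $I_{\ell1}$ for $1\le\ell\le L$, so $L<K$. At each level at most one block has a single child.

Call $p=(\ell,a,b)$ light if $I_{\ell,a+1}$ is light, and in that case assign it to the cell $J$ that contains this block. At most $18K$ pairs are not light. For the pairs of level $\ell$ assigned to $J$, all the blocks involved lie in $J^*$. Their distinct coefficients therefore sum to at most $h^{1/2}\omega(J)$, and the squares sum to at most $h/|J|$. Summing over levels and cells gives

$$F\le C_1\kappa K+S,\qquad S=\sum_{p\text{ light}}\lambda_p,\qquad\lambda_p=\min(\kappa,m_{\ell a}m_{\ell b}), \tag{15}$$

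for an absolute constant $C_1$. Also $S\le F$. We treat the cases $S<F/2$ and $S\ge F/2$ separately.

### 4.2. Sparse perturbations

Suppose that $S<F/2$. By inequality (15) we may select $N=\lceil F/(2C_1\kappa)\rceil$ cells, and $cF\le\kappa N\le CF$.

For a selected cell $J$, let $U_J$ be the set of sites in $\{0,\dots,n\}$ within distance $41|J|$ of $J$. The parent of $J$ is heavy, so $U_J$ carries mass greater than $(2|J|)^{-1/2}$.

Take the selected cells in order of decreasing length. For each, reserve an amount $\eta|J|^{-1/2}$ of the mass in $U_J$ that is not yet reserved. This is possible for a small absolute $\eta$. Indeed, $U_J$ meets at most $C$ sets $U_{J'}$ for each length $|J'|\ge|J|$, so the earlier reservations have taken at most

$$C\eta\sum_{j\ge0}(2^j|J|)^{-1/2}\le C\eta|J|^{-1/2}$$

from it.

Move the mass reserved for $J$ either to the site $\min J-1$ or to the site $\max J$. The two resulting perturbations differ by $\eta|J|^{-1/2}1_J$, which has norm $\eta$. One of them, say $\phi_J$, therefore satisfies

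$$\|\phi_J\|\ge\eta/2,\qquad|\phi_J|\le\eta|J|^{-1/2}1_{U_J}.$$

Let $\Phi$ be the matrix with columns $\phi_J$. Let $Q$ be the distribution given by $\Delta=\Phi\zeta$, where the $\zeta_J$ are independent Bernoulli variables with mean $q=\kappa/2$. The reservations are disjoint, so every outcome is monotone.

Let $\mathcal Mg(i)$ be the largest mean of $|g|$ over an interval containing $i$. Then

$$(\phi_J'g)^2\le C\eta^2|J|\min_{i\in J}\mathcal Mg(i)^2\le C\eta^2\sum_{i\in J}\mathcal Mg(i)^2 .$$

The cells are disjoint, and $\|\mathcal Mg\|\le C\|g\|$ by the Hardy–Littlewood maximal inequality (Stein, 1970). Hence $\|\Phi\|_{\rm op}\le1$ if $\eta$ is small enough.

Consider multiplication by $\Phi$ followed by the addition of independent $N(0,I-\Phi\Phi')$ noise. This operation turns $N(\zeta,I)$ into $N(\Phi\zeta,I)$ for every $\zeta$, and it cannot increase Kullback–Leibler divergence. Applying inequality (4) to each co-ordinate of $\zeta$, we obtain

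$$D(Q)\le2Nq^2(e-1)\le C\kappa F .$$

Talagrand's inequality (Ledoux (2001), corollary 4.10) states that a convex 1-Lipschitz function of independent variables in $[0,1]$ deviates from its median by at least $s$ with probability at most $4e^{-s^2/4}$. It applies to $\|\Phi\zeta\|$. Since

$$E\|\Phi\zeta\|^2\ge Nq(1-q)\eta^2/4\ge cF,$$

the median is at least $(cF)^{1/2}-C$. This gives the second assertion of proposition 2 for large $F$. For bounded $F$ it follows by increasing $C$.

### 4.3. Perturbations with mean zero

Suppose now that $S\ge F/2$. Pairs at many levels may need to use the same mass, so it cannot be reserved in advance. Instead we move it successively, forming a martingale.

*Selection of pairs.* For a light cell $J$, let $J^\circ$ be the set of integers within distance $10|J|$ of $J$. If $J^\circ$ meets $J'^\circ$, then the two lengths differ by a factor of at most 4. For, if $|J|\ge8|J'|$, the parent $P$ of $J'$ would satisfy $P^*\subset J^*$ and $|P|\le|J|$, and so would be light. Each $J^\circ$ thus meets at most $C$ others. The light cells can therefore be divided into a bounded number of classes, within each of which the sets $J^\circ$ are disjoint.

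Classify the light pairs by the class of their cell, by $\ell$ modulo 6, by $a$ modulo 9 and by $b-a$. Some class $\mathcal P$, from which we discard the pairs with $\lambda_p=0$, satisfies

$$cF\le\sum_{p\in\mathcal P}\lambda_p\le F. \tag{16}$$

For $p\in\mathcal P$, let $B_p^-$ and $B_p^+$ be the sets of sites within $5h/4$ of $ah$ and $bh$ respectively. When $\ell=0$, use $\{a\}$ and $\{b\}$ instead. Let $H_p$ be the smallest integer interval that contains both sets. It has diameter less than $9h$ and lies in $J^\circ$, where $J$ is the cell of $p$. The intervals $H_p$ at any one level are disjoint.

*Construction.* Put

$$\alpha_p=h^{-1/2}m_{\ell a},\qquad\beta_p=h^{-1/2}m_{\ell b},\qquad\vartheta_p=\{\lambda_p/(m_{\ell a}m_{\ell b})\}^{1/2}\le1 .$$

Let the $\zeta_p$ be independent variables with mean zero that take the two values $\vartheta_p\beta_p$ and $-\vartheta_p\alpha_p$. Then $E\zeta_p^2=\lambda_p/h$.

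Process the pairs in a fixed order of increasing level. When $p$ is reached, let $\pi_p^\pm$ be the current mass on $B_p^\pm$, normalized to have total 1. Add $\zeta_p(\pi_p^--\pi_p^+)$ to the current mass.

We check by induction that each step is well defined and leaves the masses non-negative. Initially the sites with $|u-ah|<h$ carry mass at least $\sum_uT_{\ell a}(u)\mu_u=\alpha_p$. At a lower level with block length $h'$, any portion of mass is moved at most once, and by less than $9h'$. The lower levels together therefore move it by less than $9h\sum_{j\ge1}64^{-j}<h/4$, and there are no such levels when $\ell=0$. Other pairs at level $\ell$ do not touch $H_p$. Thus $B_p^-$ carries at least $\alpha_p$ when $p$ is reached. Likewise $B_p^+$ carries at least $\beta_p$, which is what the step requires.

The perturbation produced by the pairs assigned to $J$ is

$$\Delta^J=\sum_p\zeta_p\phi_p,\qquad\phi_p(i)=\sum_{u<i}\{\pi_p^-(u)-\pi_p^+(u)\}.$$

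Here $\phi_p$ depends only on earlier variables, and $0\le\phi_p\le1_{H_p}$. Moreover, $\phi_p=1$ at the indices $\max B_p^-<i\le\min B_p^+$, of which there are at least $h/2$.

The vectors $\Delta^J$ are independent, have mean zero and are supported on the disjoint sets $J^\circ$. The total mass in $J^\circ$ is at most $\omega(J)$, so

$$\|\Delta^J\|^2\le21|J|\,\omega(J)^2\le21. \tag{17}$$

*Covariances.* Let $S_J$ be the sum of $\lambda_p$ over the pairs of $\mathcal P$ assigned to $J$, and let $h_p$ be the block length of $p$. The terms $\zeta_p\phi_p$ are martingale differences, so $\Delta^J$ has covariance matrix

$$\Sigma_J=\sum_p(\lambda_p/h_p)\,E(\phi_p\phi_p').$$

In particular $\operatorname{tr}(\Sigma_J)\ge S_J/2$. At each level with $h_{p'}\ge h_p$, at most $C$ intervals $H_{p'}$ meet $H_p$. Since $\lambda_{p'}\le\kappa$,

$$\|\Sigma_J\|_{\rm F}^2\le\sum_{p,p'}\lambda_p\lambda_{p'}\frac{|H_p\cap H_{p'}|^2}{h_ph_{p'}}\le C\kappa\sum_p\lambda_p\sum_{j\ge0}2^{-j}\le C\kappa S_J .$$

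*The mixture.* Let $\Lambda_J$ be the likelihood ratio of $\Delta^J+z$ with respect to $z$, and let $W$ be the inner product of two independent copies of $\Delta^J$. Then $EW=0$, $EW^2=\|\Sigma_J\|_{\rm F}^2$ and $|W|\le21$. Therefore

$$E_0(\Lambda_J-1)^2=Ee^W-1\le C\kappa S_J .$$

Define $Q$ by retaining each $\Delta^J$ independently with probability $\frac12$ and summing the retained vectors. Then $\Lambda_Q=\prod_J\{(1+\Lambda_J)/2\}$. Inequality (4), applied to each factor, gives $D(Q)\le C\kappa F$.

By bounds (16) and (17), $\|\Delta\|^2$ is a sum of independent variables in $[0,21]$ and has mean at least $cF$. Chernoff's bound gives the required lower tail. This completes the proof of proposition 2. ∎

### 4.4. Proof of theorem 1, part (b)

Let $t=n\varepsilon^2\ge1$ and fix $0<\eta<1$. We claim that there are a distribution $Q$ and a number $c_\eta>0$, the latter depending only on $\eta$, such that

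$$D(Q)\le C\eta t,\qquad Q(B)\le e^{-t},\qquad\text{where }B=\{\|\Delta\|^2\le c_\eta R(t)\}.$$

Let $M\ge2$ be large in terms of $\eta$. If $R(t)\le Mt$, take the point mass at $\theta_0+(\eta t/n)^{1/2}$.

If $R(t)>Mt$, then $F(1)\ge R(t)-t>t$. By continuity there is a $\kappa$ with $\kappa F(\kappa)=\eta t$. Equation (6) gives $R(t)\le(1+1/\eta)F(\kappa)$, so $F(\kappa)\ge\eta R(t)/2\ge\eta Mt/2$. Proposition 2 now proves the claim.

Let $\Pi$ put mass $e^{-t}$ at $\xi_0$ and distribute the rest according to $Q$. It satisfies condition (2), and $\Lambda_\Pi\ge\Lambda_Q/2$. By inequality (3),

$$E_0\,\Pi_n(B)\le P_0(\Lambda_Q<e^{-t/2})+2e^{t/2}\Pi(B)\le C\eta+2/t+4e^{-t/2}.$$

This is at most $\gamma$ for a suitable $\eta$ and all $t\ge C_\gamma$. Finally, $B$ contains $\{r_n^2\le c_\eta\rho_n(\varepsilon)^2\}$. ∎

## 5. Asymptotic properties under a random design

We now take the setting of Shively *et al.* (2009). The function $\theta_0\in\Theta$ and the prior are fixed, and $x_1\le\dots\le x_n$ are the ordered values of a sample from a distribution $G_0$ on $[0,1]$. Probabilities and divergences now include the design. Thus $D(\xi)/n$ does not depend on $n$, and $\xi_0$ is in the *Kullback–Leibler support* if $\Pi\{D(\xi)/n<\eta\}>0$ for all $\eta>0$. Let

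$$d(\xi,\xi_0)=\int d_{\rm H}\big[N\{\theta(x),\sigma^2\},N\{\theta_0(x),1\}\big]\,G_0(\mathrm dx),\qquad d_{\rm H}(f_1,f_2)=1-\int\sqrt{f_1f_2},$$

so that $d^{1/2}$ is the Hellinger metric.

For $s>0$ define $\theta^+(x;s)$ and $\theta^-(x;s)$ as the respective solutions $u$ of

$$\sum_{x_i\ge x}\{u-\theta_0(x_i)\}_+^2=s,\qquad\sum_{x_i\le x}\{\theta_0(x_i)-u\}_+^2=s,$$

with the values $+\infty$ and $-\infty$ when the sum is empty. If $[x,x+b]\subset[0,1]$ contains $N$ design points, then

$$\theta^+(x;s)\le\theta_0(x+b)+(s/N)^{1/2}, \tag{18}$$

and there is a symmetric bound for $\theta^-$. The use of one-sided local tests below follows Salomond (2014) and Jongbloed *et al.* (2021).

**Theorem 2.**

(a) Suppose that condition (2) holds for all large $n$ with $t_n=n\varepsilon_n^2\ge\log n$ and $\varepsilon_n\to0$. For any $M_n\to\infty$, the posterior probability of

$$d(\xi,\xi_0)^{1/2}\le M_n\rho_n(\varepsilon_n)\quad\text{and}\quad\theta^-(x;M_nt_n)\le\theta(x)\le\theta^+(x;M_nt_n)\ \text{ for all }x$$

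tends to 1 in probability. Here $\rho_n$ is computed from the observed design. With probability tending to 1, the posterior mean of $\theta$ exists on $[x_1,x_n]$ and lies there within $1/n$ of this band.

(b) Suppose only that $\xi_0$ is in the Kullback–Leibler support. Then the posterior is almost surely consistent for $d$ and for $\sigma$. If $G_0$ has support $[0,1]$, the posterior and its mean are also almost surely consistent in the sup-metric on every compact subset of $(0,1)$.

*Proof.* Let $1\le\tau\le c_0n$, with $n$ so large that $\theta_0(1)-\theta_0(0)\le\sqrt n$. Apply proposition 1 conditionally on the design.

The triangle inequality for the Hellinger metric gives

$$d(\xi,\xi_0)\le C\{q+(\sigma-1)^2\},\qquad q=\int\min\{1,(\theta-\theta_0)^2\}\,\mathrm dG_0 .$$

Since $e^{-y}\le1-\min(1,y)/2$ for $y\ge0$, we have $E\exp(-\|\Delta\|^2)\le e^{-nq/2}$. For each fixed $\xi$, therefore, $nq\le2\|\Delta\|^2+2\tau$ except with probability $e^{-\tau}$.

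For $x\le x_n$, let $g_i=\{\theta^+(x;32\tau)-\theta_0(x_i)\}_+1\{x_i\ge x\}$, so that $\|g\|^2=32\tau$. If $\theta(x)>\theta^+(x;32\tau)$, monotonicity gives $g'\Delta\ge32\tau$. For $\sigma\le2$ it follows that $P_\xi(g'Z\le16\tau)\le e^{-\tau}$, whereas $P_0(g'Z>16\tau)\le e^{-4\tau}$, both conditionally on the design. The lower envelope is treated symmetrically, and at most $2n$ vectors $g$ arise in all. Let $\mathcal E'$ be the intersection of $\mathcal E$ with all the events $\{g'Z\le16\tau\}$.

Let $\mathcal A$ be the set of $\xi$ for which $r_n^2+d\le CR(\tau)/n$ and $\theta$ lies in the band with $s=32\tau$. We have shown that $P_\xi(\mathcal E',\ \xi\notin\mathcal A)\le Ce^{-\tau}$ for every $\xi$. By Fubini's theorem and Markov's inequality, except with $P_0$-probability $Cne^{-\tau/2}$, the event $\mathcal E'$ occurs and $\int_{\mathcal A^c}\Lambda\,\mathrm d\Pi\le e^{-\tau/2}$. If also $\Lambda_\Pi\ge e^{-\tau/4}$, then

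$$\Pi_n(\mathcal A^c)\le e^{-\tau/4}. \tag{19}$$

On the same event $\|Z\|^2\le2n$, so

$$\Lambda(\xi)\le e^n\min\{\sigma^{-n},\ (n/\|Z-\Delta\|^2)^{n/2}\}.$$

If $r_n\ge100$, then $\sigma\ge r_n/2$ or $\|Z-\Delta\|\ge n^{1/2}r_n/2$. In either case $r_n\Lambda\le r_n(2e/r_n)^n\le100e^{-n}$. Hence $\int_{\mathcal A^c}r_n\,\mathrm d\Pi_n\le Ce^{-\tau/4}$.

On $[x_1,x_n]$ we have $|\theta-\theta_0|\le n^{1/2}(1+r_n)$, and $r_n\le C$ on $\mathcal A$ by bounds (9). The posterior mean is therefore within $Cn^{1/2}e^{-\tau/4}$ of the posterior mean conditional on $\mathcal A$, which lies in the band.

For part (a), we may assume that $M_n\varepsilon_n^2\to0$. Take $\tau=M_nt_n/32$, and use inequality (14), whose proof is unchanged, together with $R(\tau)\le M_nR(t_n)$.

For part (b), take $\tau=\eta n$ with $\eta$ small. Kullback–Leibler support implies that $\Lambda_\Pi\ge e^{-\eta n/4}$ for all large $n$, almost surely (Schwartz, 1965). By the Borel–Cantelli lemma, inequality (19) and the bound for the mean hold for all large $n$. Lemma 1 gives $R(\eta n)/n\le C\eta+o(1)$, which proves consistency for $d$ and $\sigma$.

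If $G_0$ has full support, then eventually every interval of length $b$ contains at least $c(b)n$ design points, where $c(b)>0$. Use inequality (18), choosing first $b$ and then $\eta$ small. ∎

By lemma 1, the Hellinger rate is at most $\varepsilon_n+(\varepsilon_n^2/n)^{1/5}$ for every $\theta_0\in\Theta$ and every $G_0$.

Suppose further that $\theta_0$ is Hölder with exponent $\beta\in(0,1]$, that $G_0$ has a density bounded away from zero and that $a_n/\varepsilon_n^2\to\infty$. Put $b=\min\{a_n,\varepsilon_n^{2/(2\beta+1)}\}$. Then $nb/\log n\to\infty$, so with probability tending to 1 every interval of length $b$ contains at least a constant multiple of $nb$ points. Inequality (18) gives the sup-metric rate

$$\varepsilon_n^{2\beta/(2\beta+1)}+\varepsilon_na_n^{-1/2}\qquad\text{on }[a_n,1-a_n].$$

**Theorem 3.** Let $G_0$ be uniform.

(a) Let $\theta_0(x)=x$ and $\varepsilon_n=n^{-\alpha}$ with $0<\alpha<\frac12$. For any $\delta_n=o\{\varepsilon_n+(\varepsilon_n^2/n)^{1/5}\}$ there is a single prior, satisfying condition (2) for all large $n$, such that $\Pi_n(d^{1/2}\le\delta_n)\to0$ in probability along a subsequence. The same holds for the loss $|\theta(\frac12)-\theta_0(\frac12)|$ when $\delta_n=o(\varepsilon_n^{2/3})$.

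(b) For every $\theta_0\in\Theta$ there is a prior, with $\theta$ and $\sigma$ independent, that gives positive mass to every sup-metric neighbourhood of $\xi_0$ and yet has $\Pi_n\{\theta(1)=\theta_0(1)+1\}\to1$ almost surely.

*Proof.* For part (a), fix $\sigma=1$. Choose $\delta_n'\ge n^{-1/2}$ of larger order than $\delta_n$ and of smaller order than the stated rate. We first find distributions $Q_n$ under which the loss is of order $\delta_n'$ and $D(Q_n)=o(t_n)$.

(i) For the loss at $\frac12$, add to $\theta_0$ a tent centred there, with height $\delta_n'$ and slopes $\pm1$. The divergence is of order $n\delta_n'^3$.

(ii) For the Hellinger loss with $\alpha\le\frac13$, use $\theta_0+\delta_n'$. The divergence is $n\delta_n'^2/2$.

(iii) For the Hellinger loss with $\alpha>\frac13$, use the random sign construction of Ingster and Suslina (2003). Divide $[0,1]$ into $k=\lceil1/\delta_n'\rceil$ equal intervals, and on each add a tent with slopes $\pm1$ and an independent random sign. If the values of a tent at the design points have norm $s$, its conditional contribution to the divergence is $s^2/2-E\log\cosh(sz)\le s^4/4$. Here $k^2s^2$ is at most the number of points in the interval. Thus $D(Q_n)\le Cn^2/k^5=o(t_n)$.

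Take a rapidly increasing sequence $n_j$. Give weight $e^{-t_m}$ to $\theta_0+\varepsilon_m$ for every sufficiently large $m$, weight $e^{-t_{n_j}/24}$ to $Q_{n_j}$, and the remainder to $\theta_0+1$. The first group of atoms ensures condition (2).

Let $n=n_j$. If the sequence increases sufficiently fast, the set where the loss is at most $\delta_n$ receives no mass from $\theta_0+1$ or from $Q_{n_1},\dots,Q_{n_j}$, and the later $Q_{n_i}$ have total weight at most $e^{-t_n}$. For the atoms and large $n$,

$$E_0\Big\{\sum_me^{-t_m}\Lambda(\theta_0+\varepsilon_m)\Big\}^{1/2}\le\sum_me^{-t_m/2-n\varepsilon_m^2/8}\le ne^{-t_n/8}+\sum_{m>n}e^{-t_m/2}\le e^{-t_n/10}.$$

With probability tending to 1, the numerator of the posterior probability of that set is therefore at most $2e^{-t_n/6}$. By inequality (3), applied to $Q_n$, the denominator is at least $e^{-t_n/12}$. This proves part (a).

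For part (b), let $\sigma$ be uniform on $[\frac12,2]$. With probability $\frac12$, let $\theta$ be $\theta_0$ plus a standard normal constant. Otherwise let

$$\theta(x)=\theta_0(x)+\{1-(1-x)/U\}_+,\qquad P(U\le u)=1/\log(e/u),\quad0<u\le1 .$$

The first component gives the support property. For each $\sigma$, compare the marginal likelihoods of the two components with the likelihood at $(\theta_0,\sigma)$. For the first, the ratio is at most

$$\sigma n^{-1/2}\exp\Big\{\Big(\sum Z_i\Big)^2\Big/(2n\sigma^2)\Big\}\le n^{-1/2}(\log n)^5$$

for all large $n$, by the law of the iterated logarithm. By the Borel–Cantelli lemma, $x_n\le1-n^{-3}$ for all large $n$. The ratio for the second component is then at least $P(U\le n^{-3})=1/(1+3\log n)$. Both bounds are uniform in $\sigma$, so the posterior probability of the second component tends to 1. ∎

The prior in part (b) has $\xi_0$ in its Kullback–Leibler support. The sup-metric argument of Shively *et al.* (2009) requires a deviation at one point to persist over an interval of fixed length. A positive deviation is guaranteed to persist only to the right, and a negative one only to the left, so that step fails at the end points. The example concerns their general statement. It does not decide the behaviour of their two particular priors at the end points.

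## 6. Application—linear, singular and step functions

We evaluate equation (6) for $x_i=i/n$ and large $n$.

First let $\theta_0$ be the identity, with $s=1$, or the Cantor function, with $s=\log2/\log3$. At each level there are $O\{(n/h)^s\}$ non-zero coefficients, and the finite ones are $O\{h^{1/2}(h/n)^s\}$. For $16\le h\le n/16$, at least a constant multiple of $(n/h)^s$ pairs $(\ell,a,a+4)$ have both coefficients of at least that order. For the Cantor function, this is because each construction interval of length between $4h/n$ and $12h/n$ contains two points of the Cantor set at distance $4h/n$.

Summing over levels gives $F(\kappa)\asymp\kappa(n/\kappa)^{s/(1+2s)}$ for $\kappa\ge cn^{-1/2}$. By bounds (9), this range contains the minimizer. Therefore

$$\rho_n(\varepsilon)\asymp\varepsilon+(\varepsilon^2/n)^{(1+s)/(4+6s)} .$$

The linear function attains the order in lemma 1, whereas the Cantor function has a strictly larger exponent.

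Next let $\theta_0(x_i)=\lceil ki/n\rceil$ with $1\le k\le\sqrt n$. Each level has $O(k)$ non-zero coefficients. Each level with $h\le n/(8k)$ has at least a constant multiple of $k$ coefficients that are $\frac12$ or more. Hence $F(\kappa)\asymp\kappa k\log n$ and

$$\rho_n(\varepsilon)^2\asymp\varepsilon^2+\varepsilon\{k\log(n)/n\}^{1/2}.$$

By theorem 1, in the range $C_\gamma\le n\varepsilon^2\le c_\gamma n$ each of these rates is guaranteed by the prior mass condition and is attained by some prior that satisfies it.

## Appendix A

To prove inequality (8), let $P_\ell$ be the orthogonal projection in $\ell_2(\mathbb Z)$ that averages over the blocks of level $\ell$. Let $\nabla_hg(i)=g_{i+h}-g_i$. Then $\sum_aw_{\ell a}(g)^2=\|\nabla_hP_\ell g\|^2$.

The vectors $g^{(j)}=(P_j-P_{j+1})g$ are orthogonal, and $P_\ell g=\sum_{j\ge\ell}g^{(j)}$. Because $g^{(j)}$ is constant on the blocks of level $j$, for $j\ge\ell$ the quantity $\|\nabla_hg^{(j)}\|^2$ equals $h$ times the sum of its squared jumps. This is at most $4\cdot2^{\ell-j}\|g^{(j)}\|^2$. Thus

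$$\|\nabla_hP_\ell g\|\le2\sum_{j\ge\ell}2^{(\ell-j)/2}\|g^{(j)}\| .$$

Young's convolution inequality now gives

$$\sum_{\ell,a}w_{\ell a}(g)^2\le4(1-2^{-1/2})^{-2}\sum_j\|g^{(j)}\|^2\le50\|g\|^2 .$$
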